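# Lower bounds on the big-M parameters of the difference-of-convex formulation for piecewise linear approximation in two or more dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the big-M parameters can be reduced in the mixed-integer linear programming (MILP) formulation that fits a difference of two convex piecewise linear functions, with $P^+$ and $P^-$ pieces, to $N$ data points with values in $[-1,1]$. The dimension $d\ge2$ and the number $P=\min(P^+,P^-)\ge2$ are fixed, and $N$ grows. For every set of sites in the unit cube with mutual distances $\Omega(N^{-1/d})$, we construct data that have an exact fit, but have no fit within a fixed tolerance below $1/2$ unless some big-M parameter is $\Omega(N^{P-1})$. On planar grids we prove a matching upper bound. For uniformly random sites and $P^+=P^-$, the exponent in the lower bound rises to $(d+1)(P-1)$, with high probability. The grid exponent and the random exponent are both exact, in every dimension $d\ge2$, for fits in which each piece is active at a fixed small fraction of the sites. By contrast, the parameters proposed by Ploussard, Li and Pavičević are at most $N^{d+1+o(1)}$ on random sites. For $P\ge d+3$ and a tolerance below $1/2$, they make the MILP infeasible with high probability on random samples of one fixed piecewise constant function, although an exact fit exists.

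**Keywords:** Integer programming, Big-M parameters, Piecewise linear approximation

## 1 Introduction

Every continuous piecewise linear (CPWL) function is the difference of two maxima of affine functions. This difference-of-convex (DC) representation describes the function without listing its affine domains, which makes it convenient for fitting data by mixed-integer linear programming (MILP). Binary variables select the active pieces at each data point, and big-M constraints switch off the others. The big-M parameters should be small for the sake of the solver, yet large enough to retain an optimal fit.

For one-dimensional data, big-M values are obtained from bounds on the slopes of the segments ([RK20, NDX26]), and further tightening is developed in [Plo24]. For general dimensions, the DC formulation is due to Kazda and Li ([KL21]). DC regression has also been studied from a statistical viewpoint ([SGKS20, KL26]).

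Ploussard, Li and Pavičević ([PLP25]) derive big-M values for the DC formulation from the affine functions determined by $d+1$ data points. Their values are linear in the number of pieces. They are derived for *well-behaved* fits, in which every affine piece contains at least $d+1$ data points, and the authors argue that this restriction loses nothing. They leave open the case of data on a lattice.

The difficulty of choosing a big-M value is well documented in bilevel optimization ([KLPS20]). For the DC formulation, however, we know of no published lower bound. This paper proves lower bounds that hold however the parameters are computed. They show that the number of pieces belongs in the exponent.

There are four main contributions, all for fixed $d\ge2$, fixed $P=\min(P^+,P^-)\ge2$ and data values in $[-1,1]$. First, every large well-separated set of $N$ sites carries data that require a big-M value of order $N^{P-1}$ (Theorem 1). Second, for random sites and $P^+=P^-$, the exponent rises to $(d+1)(P-1)$ (Theorem 2). Third, we prove upper bounds. They match on planar grids for all fits, which settles the order of the big-M value for planar lattice data. They match on grids and random sites in every dimension for fits whose pieces are each active at a fixed fraction of the sites (Corollary 1). Fourth, we show that the values of [PLP25] can exclude every acceptable fit, even on a typical random sample of a fixed function (Corollary 2).

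The construction uses a decision list of half-spaces. That a priority order forces geometrically growing weights is a classical idea in threshold logic ([MK61, Bei94]). Here the growth comes from T-junctions, which cannot occur among the domains of a convex CPWL function, since these meet face to face (see [Aur87]). The main work is to show that the data force these junctions on *every* approximate fit, and to find the exact growth factor. The upper bounds use the standard vertex estimate ([Sch86, Chapter 10]), a lower bound for polynomials on all tuples of a random sample (Lemma 5), and Mirebeau's description of convex functions on a grid ([Mir16]).

Section 2 fixes the notation and Section 3 recalls the MILP. Section 4 introduces the data used in the lower bounds. Sections 5 and 6 prove the lower and upper bounds. Section 7 concludes.

## 2 Background

Let $d\ge2$ and $K=[0,1]^d$. For an affine function $g$, let $\|g\|=\max_K|g|$. Each partial derivative of $g$ is at most $2\|g\|$ in absolute value. A data set consists of a set $X=\{x_1,\dots,x_N\}\subset\mathbb R^d$ of *sites* and values $z_i=z(x_i)$. The letter $C$ denotes constants independent of $N$.

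**Definition 1.** A *representation* $F$ of size $(P^+,P^-)$ is a list of affine functions $f_j^c$, for $c\in\{+,-\}$ and $1\le j\le P^c$. Repetitions are allowed. We write
$$f^c=\max_j f^c_j,\qquad f=f^+-f^-,\qquad D_j^c=\{x\in\mathbb R^d: f^c(x)=f_j^c(x)\}.$$
The piece $f_j^c$ is *active* on the closed convex set $D_j^c$. We call $F$ an *$\varepsilon$-fit* of $z$ if $|f-z|\le\varepsilon$ on $X$, and an *exact fit* if $f=z$ on $X$. Two representations are *equivalent* if they have the same size and the same values $f(x_i)$.

**Definition 2.** A set of $N$ sites in $K$ is *$\rho$-separated* if its mutual distances are at least $\rho N^{-1/d}$. The *grid* $G_L=\{0,1/L,\dots,1\}^d$ has $N=(L+1)^d$ sites and is $1$-separated. A *random sample* consists of $N$ independent uniform points of $K$. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $N\to\infty$.

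**Definition 3.** A sequence of sets $X_n$ *fills* an open set $U$ if every nonempty open subset of $U$ meets $X_n$ for all large $n$.

It suffices to check this on a countable base of open sets. We use three known facts.

**Fact 1** (Blaschke selection, [Sch14, Section 1.8]). *Every sequence of nonempty compact convex subsets of $K$ has a subsequence that converges in the Hausdorff metric to a compact convex set. Every compact subset of the interior of the limit lies in all late terms of the subsequence.*

**Fact 2** ([BG73]). *If $q\ne0$ is a polynomial on $\mathbb R^d$ of degree at most $m$, where $m\ge1$, then for all $u>0$*
$$\operatorname{vol}\{x\in K:|q(x)|\le u\max\nolimits_K|q|\}\le4d\,u^{1/m}.$$

**Fact 3** ([Mir16, Theorem 1.4]). *Let $d=2$. A function $v:G_L\to\mathbb R$ extends to a convex function on $K$ if and only if, for all $a,b,c,e\in G_L$,*
$$v(a)+v(b)-2v(c)\ge0\quad\text{whenever }a+b=2c,$$
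$$v(a)+v(b)+v(c)-3v(e)\ge0\quad\text{whenever }a+b+c=3e.$$

## 3 MILP formulation

The formulation of [KL21], in the version of [PLP25], minimizes an objective such as the maximum error subject to
$$0\le f^c(x_i)-f_j^c(x_i)\le M_i^c(1-\delta_{i,j}^c),\qquad \sum_j\delta_{i,j}^c\ge1,\qquad \delta^c_{i,j}\in\{0,1\},\tag{1}$$
$$|f^+(x_i)-f^-(x_i)-z_i|\le\varepsilon.\tag{2}$$
The continuous variables are the numbers $f^c(x_i)$ and the coefficients of the pieces. A representation gives a feasible solution exactly when it is an $\varepsilon$-fit and $f^c(x_i)-f_j^c(x_i)\le M_i^c$ for all $i,j,c$.

**Definition 4.** The *slacks* of $F$ are
$$\sigma^c(F)=\max_{i,j}\big(f^c(x_i)-f_j^c(x_i)\big)=\max_{i,j,k}|f_j^c(x_i)-f_k^c(x_i)|,\qquad\sigma(F)=\max_c\sigma^c(F).$$
Let $M^*(X,P^+,P^-)$ be the infimum of the numbers $M$ such that every representation of size $(P^+,P^-)$ with $|f|\le1$ on $X$ is equivalent to one with $\sigma\le M$.

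We call $F$ *$\kappa$-balanced* if each of its pieces is active at $\kappa N$ or more sites. We define $M^*_\kappa\le M^*$ by imposing the same requirement on $\kappa$-balanced representations only.

By scaling, any big-M value above $(\max_i|z_i|+\varepsilon)M^*$ retains every attainable vector of fitted values. Conversely, a value below $M^*$ makes some exactly solvable instance with $|z_i|\le1$ and $\varepsilon=0$ infeasible. Slacks are unchanged by an affine change of coordinates, and by subtracting one affine function from all pieces.

For sites in general position, let $A^*_\varepsilon$ be the set of affine functions that take values $z_i\pm\varepsilon$ at some $d+1$ sites. The values proposed in [PLP25, Theorem 6] are
$$M_i^\pm=\min(P^\pm-1,P^\mp)\Big(\max_{g\in A^*_\varepsilon}g(x_i)-\min_{g\in A^*_\varepsilon}g(x_i)\Big).\tag{3}$$

## 4 Shingled functions

This section introduces piecewise constant functions whose regions overlap like roof shingles. We show that any fit must reproduce their regions, and that each new region multiplies the slopes of the fit. In Sections 4 and 5, $P\ge2$ and $0\le\varepsilon<1/2$ are fixed.

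### 4.1 Placing the walls

Write $x=(y,t)$ with $y\in\mathbb R^{d-1}$ and $t\in\mathbb R$. For $2\le m\le P$, let
$$\tau_m=\frac m{P+1},\qquad\alpha_m^0(y)=\frac12+\frac{y_1^2-(y_1-\tau_m)^2}4,\qquad\gamma=\frac1{8(P+1)^2}.$$
Each $\alpha^0_m$ is affine. Fix closed balls $B_k\subset(0,1)^{d-1}$, for $2\le k\le P$, centered at $(\tau_k,\frac12,\dots,\frac12)$. Take them so small that $\alpha_k^0>\alpha_m^0+\gamma$ on $B_k$ for all $m\ne k$.

Let $\mathcal A$ be the set of tuples $\alpha=(\alpha_2,\dots,\alpha_P)$ of affine functions on $\mathbb R^{d-1}$ such that:

- **(A1)** $\gamma\le\alpha_m\le1-\gamma$ on $[0,1]^{d-1}$;
- **(A2)** the sequence $m\mapsto\alpha_m(y)$ is concave for each $y\in[0,1]^{d-1}$;
- **(A3)** $\alpha_k\ge\alpha_m+\gamma$ on $B_k$ for all $m\ne k$.

The set $\mathcal A$ is compact. The tuple $\alpha^0$ satisfies all conditions strictly, so it is an interior point.

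**Definition 5.** For $\alpha\in\mathcal A$, let $\ell_m(x)=\alpha_m(y)-t$. The hyperplane $H_m=\{\ell_m=0\}$ is the $m$-th *wall*. The *index* of $x$ is the largest $m$ with $\ell_m(x)>0$, or $1$ if there is none. The *shingled function* $\zeta_\alpha$ takes the value $h_m$ at points of index $m$, where $h_1=0$ and $h_m=(-1)^m$ for $m\ge2$. The *region* $R_m$ is the interior of the set of points of $K$ with index $m$.

The *adjacent pairs* $(m,a)$ are $(m,1)$ for $m\ge2$, with base $B_{m,1}=B_m$, and $(m,m-1)$ for $m\ge3$, with base $B_{m,m-1}=B_{m-1}$. They satisfy $1\le|h_m-h_a|\le2$. For $0\le w<\gamma$, define the *layer*
$$\Lambda_{m,a}(w)=\{(y,t):y\in B_{m,a},\ |\ell_m(y,t)|\le w\}\subset\operatorname{int}K.$$
On $\Lambda_{m,1}(w)$, (A3) gives $\ell_j<0$ for all $j\ne m$. On $\Lambda_{m,m-1}(w)$, (A2) and (A3) give $\ell_{m-1}\ge\gamma-w$ and $\ell_j<0$ for all $j>m$. Hence, on a neighborhood of $\Lambda_{m,a}(w)$, the index is $m$ where $\ell_m>0$ and $a$ elsewhere. In particular, every region contains a ball whose radius is bounded below uniformly in $\alpha$.

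**Lemma 1.** *If $0<u\le|\ell_m|\le v$ on $X$ for all $m$, then $\zeta_\alpha$ has an exact fit of size $(P,P)$ with $\sigma\le4(3v/u)^{P-1}$. In this fit, $f_m^+$ and $f_m^-$ are active at every site of index $m$.*

*Proof of Lemma 1.* Put $\lambda_m=(3v/u)^{m-1}$. Let $f_1^-=0$, let $f_m^-=\lambda_m\ell_m/v$ for $m\ge2$, and let $f_m^+=f_m^-+h_m$. Consider a site of index $m$. For $j>m$ we have $f_j^-\le-3$ and $f_m^-\ge0$. For $j<m$ we have $f_j^-\le\lambda_{m-1}$ and $f_m^-\ge3\lambda_{m-1}$. So $f_m^--f_j^-\ge2\ge|h_m-h_j|$ for all $j\ne m$. Both pieces numbered $m$ are therefore active, and $f=h_m$. Finally, $\sigma\le2\lambda_P+2$. ∎

**Remark 1.** There is $\kappa_0=\kappa_0(d,P)>0$ such that these fits are $\kappa_0$-balanced on large grids, and w.h.p. on random samples, for all $\alpha$ to which Lemma 1 applies. Indeed, every region contains a cube of one fixed subdivision of $K$. Repeating a piece gives fits of any larger size with the same properties.

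### 4.2 Recovering the regions from a fit

**Lemma 2.** *Let $X_n$ fill an open ball $U$. Let $\phi_n$ be concave on $U$, with $|\phi_n|\le C$ on $X_n\cap U$. Then, for large $n$, the $\phi_n$ are uniformly Lipschitz on a fixed neighborhood of the center of $U$.*

*Proof of Lemma 2.* Let $U=B(0,5r)$. For large $n$, the convex hull of $X_n\cap U$ contains $B(0,4r)$, so $\phi_n\ge-C$ there. There is also a site $q\in B(0,r)$. For $x\in B(0,2r)$, concavity gives $\phi_n(x)\le2\phi_n(q)-\phi_n(2q-x)\le3C$. A concave function bounded by $3C$ in absolute value on $B(0,2r)$ is $(6C/r)$-Lipschitz on $B(0,r)$. ∎

**Definition 6.** A *fitting sequence* consists of finite sets $X_n\subset\mathbb R^d$ that fill $\operatorname{int}K$, tuples $\alpha^n\in\mathcal A$, positive numbers $w_n\to0$, and $\varepsilon$-fits $F_n$ of $\zeta_{\alpha^n}$ on $X_n$ with $P^+=P$. The number $P^-$ is arbitrary and may depend on $n$.

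We omit $n$ from the notation for pieces, domains and walls, and we write $g_m=f_m^+-f_1^+$.

**Lemma 3.** *Every fitting sequence has a subsequence along which $\alpha^n\to\alpha^\infty$ and, after renumbering the pieces, $D_m^+\cap K\to\overline{R_m}$ for each $m$. Here the $R_m$ are the regions of $\alpha^\infty$. Moreover, for large $n$:*

1. *$f^+=\max(f_m^+,f_a^+)$ on $\Lambda_{m,a}(w_n)$ for each adjacent pair $(m,a)$;*
2. *$g_{m-1}\ge\frac\gamma2\|g_{m-1}\|$ on $\Lambda_{m,m-1}(w_n)$ for each $m\ge3$.*

*Proof of Lemma 3.* By compactness and Fact 1, we may assume that $\alpha^n\to\alpha^\infty$ and that each $D_j^+\cap K$ converges to a convex set $E_j$. If the domain always misses $K$, we put $E_j=\varnothing$. The sets $E_j$ cover $K$.

Suppose that $\operatorname{int}E_j$ meets two regions. Join them by a segment in $\operatorname{int}E_j$ that avoids the pairwise intersections of the limit walls, which are distinct by (A3). The index changes at some point $x=(y,t)$ of this segment. This point lies on exactly one wall, say the $m$-th, and the index is $m$ on one side and some $a<m$ on the other. If $a\ge2$, then $\alpha_a^\infty(y)>\alpha_m^\infty(y)$. By (A2), $\alpha_{m-1}^\infty(y)>\alpha_m^\infty(y)$, and so $a=m-1$. In either case $|h_m-h_a|\ge1$.

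For large $n$, a fixed ball around $x$ lies in $D_j^+$. On this ball $f=f_j^+-f^-$ is concave, and $|f|\le2$ at the sites. By Lemma 2, $f$ is uniformly Lipschitz near $x$. But every neighborhood of $x$ eventually contains sites of both indices, where the values of $f$ differ by at least $1-2\varepsilon$. This is a contradiction.

Thus each $E_j$ with nonempty interior lies in the closure of a single region. Each of the $P$ regions meets the interior of one of the $P$ sets $E_j$. This correspondence is therefore a bijection. Since the $E_j$ cover $K$, we get $E_m=\overline{R_m}$ after renumbering.

The layers $\Lambda_{m,a}(w_n)$ converge to a compact set disjoint from $\overline{R_j}$ for all $j\notin\{m,a\}$. This proves item 1.

For $m\ge3$, any limit point of $g_{m-1}/\|g_{m-1}\|$ is nonnegative on $R_{m-1}$ and nonpositive on $R_1$. These two regions share a relatively open part of the limit wall $\{\ell^\infty_{m-1}=0\}$. So the limit point is $\ell_{m-1}^\infty/\|\ell_{m-1}^\infty\|$. Item 2 follows, because $\|\ell_{m-1}^\infty\|\le1$ and $\ell_{m-1}\ge\gamma-w_n$ on the layer. ∎

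### 4.3 Multiplying the slopes across thin layers

Let $T_{m,n}(y,t)=(y,\ell_m(y,t)/w_n)$. This affine bijection stretches $\Lambda_{m,a}(w_n)$ onto $B_{m,a}\times[-1,1]$.

**Proposition 1.** *Consider a fitting sequence in which $T_{m,n}(X_n)$ fills the interior of $B_{m,a}\times[-1,1]$ for each adjacent pair $(m,a)$. Then $\liminf_n w_n^{P-1}\sigma^+(F_n)>0$.*

*Proof of Proposition 1.* Otherwise, pass to a subsequence on which this product tends to $0$ and the conclusions of Lemma 3 hold. We claim that, for each adjacent pair,
$$1+\max_{H_m\cap K}|f_m^+-f_a^+|=O\big(w_n\|f_m^+-f_a^+\|\big).\tag{4}$$
Write $f_m^+-f_a^+=\lambda_n\ell_m+e_n(y)$ with $e_n$ affine. The maximum in (4) is $\|e_n\|$, and $|\lambda_n|\le2\|f_m^+-f_a^+\|$. If (4) fails, then $\lambda_nw_n=o(1+\|e_n\|)$ along a subsequence.

Use the stretched coordinates $(y,u)=T_{m,n}(x)$. By Lemma 3, on $B_{m,a}\times[-1,1]$ we have
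$$f=\max\big(\lambda_nw_nu+e_n(y),\,0\big)+(f_a^+-f^-),$$
and the second term is concave. After passing to a further subsequence, there are two cases.

*Case 1: $\|e_n\|$ is bounded.* The first term is uniformly bounded and uniformly Lipschitz. The second term is then bounded at the sites, so Lemma 2 applies to it. Hence $f$ is uniformly Lipschitz near $(y_0,0)$, for any $y_0\in\operatorname{int}B_{m,a}$.

*Case 2: $\|e_n\|\to\infty$ and $e_n/\|e_n\|\to e\ne0$.* Choose $y_0\in\operatorname{int}B_{m,a}$ with $e(y_0)\ne0$. For large $n$, the function $\lambda_nw_nu+e_n(y)$ has constant sign on a fixed ball around $(y_0,0)$. So $f$ is concave on this ball. By Lemma 2, it is again uniformly Lipschitz near $(y_0,0)$.

However, the stretched sites fill a neighborhood of $(y_0,0)$. At these sites, $f$ is within $\varepsilon$ of $h_m$ when $u>0$, and within $\varepsilon$ of $h_a$ when $u<0$. Both cases are therefore impossible, which proves (4).

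For the pair $(2,1)$, (4) gives $1=O(w_n\|g_2\|)$. For $m\ge3$, evaluate $g_{m-1}=(f_m^+-f_1^+)-(f_m^+-f_{m-1}^+)$ at a point of $H_m$ over $B_{m-1}$. Item 2 of Lemma 3, together with (4) for $(m,1)$ and $(m,m-1)$, gives
$$\tfrac\gamma2\|g_{m-1}\|=O\big(w_n(\|g_m\|+\|g_{m-1}\|)\big).$$
Since $w_n\to0$, it follows that $\|g_{m-1}\|=O(w_n\|g_m\|)$. Hence $1=O(w_n^{P-1}\|g_P\|)$. As $X_n$ fills $\operatorname{int}K$, we also have $\|g_P\|=O(\max_{X_n}|g_P|)=O(\sigma^+(F_n))$. This contradicts the choice of the subsequence. ∎

### 4.4 Multiplying the slopes across flat simplices

When $P^-=P$, it is enough to have $d+1$ sites close to each wall.

**Definition 7.** Sites $p_0,\dots,p_d$ form a *$(\beta,w)$-flat simplex* at wall $m$ if:

- $p_1\in\Lambda_{m,m-1}(w)$, and the other sites lie in $\Lambda_{m,1}(w)$;
- $\ell_m(p_0)<0<\ell_m(p_i)$ for all $i\ge1$;
- their $y$-coordinates satisfy $y(p_0)=\sum_{i\ge1}\beta_i\,y(p_i)$, with $\sum_i\beta_i=1$ and all $\beta_i\ge\beta$.

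For $m=2$ the two layers coincide. Writing an affine function as $\phi=\lambda\ell_m+e(y)$ shows that
$$\sum_{i\ge1}\beta_i\phi(p_i)-\phi(p_0)\le2w|\lambda|\le4w\|\phi\|.\tag{5}$$

**Proposition 2.** *Fix $\beta>0$. Consider a fitting sequence with $P^-=P$ in which $X_n$ contains a $(\beta,w_n)$-flat simplex at every wall. Then $\liminf_nw_n^{P-1}\sigma^+(F_n)>0$.*

*Proof of Proposition 2.* As before, it suffices to prove $1=O(w_n^{P-1}\|g_P\|)$ along some subsequence of any given subsequence. Lemma 3 also applies to $-f=f^--f^+$, because its proof does not use the signs of the $h_m$. So we may assume that its conclusions hold for both $f^+$ and $f^-$.

Let $\chi_m=f_m^+-f_m^-$. This affine function eventually equals $f$ on any compact subset of $R_m$. Hence $\|\chi_m\|$ is bounded, and every limit point of $\chi_m$ is within $\varepsilon$ of $h_m$ on $\overline{R_m}$. For large $n$, on each layer $\Lambda_{m,a}(w_n)$ we thus have
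$$|\chi_m-h_m|<\tfrac12,\qquad|\chi_a-h_a|<\tfrac12,\qquad|\chi_m-\chi_a|<3.$$

Consider the simplex at wall $2$, and let $\phi=f_2^+-f_1^-$. At $p_i$ with $i\ge1$, the piece $f_1^+$ is not active, since otherwise $f\le\chi_1<\frac12$. So $f_2^+$ is active, and $\phi(p_i)\ge f(p_i)\ge1-\varepsilon$. At $p_0$, the piece $f_2^-$ is not active, since otherwise $f\ge\chi_2>\frac12$. So $f_1^-$ is active, and $\phi(p_0)\le f(p_0)\le\varepsilon$. By (5), $1-2\varepsilon\le4w_n\|\phi\|$. As $\phi=g_2+\chi_1$, we get $1=O(w_n\|g_2\|)$.

Next, consider a site in $\Lambda_{m,a}(w_n)$ at which $f_m^+-f_a^+\le-3$. Then also $f_m^--f_a^-\le0$, so $f=\chi_a$ there, and the site must have index $a$. Symmetrically, a site at which $f_m^+-f_a^+\ge3$ has index $m$. For the simplex at a wall $m\ge3$, this gives
$$g_m(p_0)<3,\qquad g_m(p_1)>g_{m-1}(p_1)-3,\qquad g_m(p_i)>-3\quad(i\ge2).$$
By (5) and item 2 of Lemma 3,
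$$4w_n\|g_m\|\ge\tfrac{\beta\gamma}2\|g_{m-1}\|-6.$$
By induction $\|g_{m-1}\|\to\infty$, and so $\|g_{m-1}\|=O(w_n\|g_m\|)$. Combining these estimates completes the proof. ∎

## 5 Bounding the big-M parameters from below

### 5.1 Using separated sites

**Theorem 1.** *Let $d\ge2$, $P\ge2$, $0\le\varepsilon<1/2$ and $\rho>0$. There are $c_0>0$ and $N_0$ with the following property. On every $\rho$-separated set $X$ of $N\ge N_0$ sites, there are data $z:X\to\{-1,0,1\}$ such that:*

1. *$z$ has an exact fit of size $(P,P)$;*
2. *every $\varepsilon$-fit of $z$ with $P^+=P$, and any $P^-$, has $\sigma^+\ge c_0N^{P-1}$.*

*On grids one can take $z=\zeta_\alpha$, with $\alpha\in\mathcal A$ and no site on a wall.*

*Proof of Theorem 1.* Suppose not. Then there are $\rho$-separated sets $X_n$ of sizes $N_n\to\infty$, and numbers $\eta_n\to0$, such that all $z:X_n\to\{-1,0,1\}$ satisfying item 1 have an $\varepsilon$-fit with $P^+=P$ and $\sigma^+\le\eta_nN_n^{P-1}$.

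*Step 1: rescaling.* Pass to a subsequence on which the empirical probability measures converge weakly. By separation, the limit gives mass at most $Cr^d$ to each open ball of radius $r$. So it has a bounded density $\varphi$. Choose a Lebesgue point $x^*$ with $\varphi(x^*)>0$.

For fixed $r>0$, divide the counting measure of $(X_n-x^*)/r$ by $\varphi(x^*)r^dN_n$. As $n\to\infty$, this measure converges vaguely to the measure with density $\varphi(x^*+rx)/\varphi(x^*)$. As $r\to0$, the latter converges vaguely to Lebesgue measure.

Let $r_n\to0$ sufficiently slowly. Replace $X_n$ by $(X_n-x^*)/r_n$, which preserves slacks, and put $\nu_n=\varphi(x^*)r_n^dN_n$. Then:

- $\nu_n\to\infty$ and $\eta_nN_n^{P-1}=o(\nu_n^{P-1})$;
- the counting measure of $X_n\cap K$, divided by $\nu_n$, converges weakly to Lebesgue measure on $K$;
- the mutual distances are at least $\rho'\nu_n^{-1/d}$, for a constant $\rho'>0$.

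Grids have these properties with $\nu_n=N_n$, without rescaling. The rest of the proof uses only data of the form $\zeta_\alpha$, so it also gives the last assertion of the theorem.

Since $d\ge2$, we can choose $w=w_n$ with
$$\nu_nw_n\to\infty,\qquad w_n=o(\nu_n^{-1/d}),\qquad\eta_nN_n^{P-1}w_n^{P-1}\to0.\tag{6}$$

*Step 2: choosing the walls at random.* Draw the coefficients of each $\alpha_m$ from a fixed continuous density supported near $\alpha_m^0$, so that $\alpha\in\mathcal A$ always. Fix $m$, an open ball $V\subset[0,1]^{d-1}$ and an open interval $I\subset(-1,1)$. Let $Z$ count the sites $x=(y,t)\in K$ with $y\in V$ and $\ell_m(x)\in wI$. We show that $\Pr(Z=0)\to0$.

Let $\pi(y,t)$ be the density of $\alpha_m(y)$ at $t$. It is continuous, and its integral over $t\in[0,1]$ is $1$. Therefore
$$\mathbb EZ=\nu_nw|I|\big(|V|+o(1)\big)\to\infty.$$
For $y\ne y'$, the pair $(\alpha_m(y),\alpha_m(y'))$ is the image of the coefficient vector under a linear surjection with Jacobian at least $|y-y'|$. So it has a density that is jointly continuous in $(y,t,y',t')$ and at most $C/|y-y'|$.

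Fix $r>0$. By weak convergence, the pairs of sites with $|y-y'|\ge r$ contribute at most $(1+o(1))(\mathbb EZ)^2$ to $\mathbb EZ^2$.

Suppose that two distinct sites $x,x'$ can both be counted. Then $|t-t'|\le C|y-y'|+2w$. By separation and (6), $w=o(|x-x'|)$, and so $|x-x'|\le C|y-y'|$. The probability that both are counted is thus at most $Cw^2/|x-x'|$. Separation and a dyadic decomposition give, for each $x$,
$$\sum_{x':\ 0<|x-x'|\le Cr}\frac1{|x-x'|}=O(\nu_nr^{d-1}).$$
Hence distinct pairs with $|y-y'|<r$ contribute $O(r^{d-1})(\mathbb EZ)^2$. The diagonal contributes $\mathbb EZ$. As $r$ is arbitrary, $\operatorname{Var}Z=o((\mathbb EZ)^2)$. Chebyshev's inequality gives $\Pr(Z=0)\to0$.

*Step 3: conclusion.* Enumerate the triples $(m,V,I)$ with rational data. By Step 2, we can choose $\alpha^n$ such that $Z>0$ for the first $k_n$ triples, where $k_n\to\infty$. We can also require that no site lies on a wall, since this holds almost surely.

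By Lemma 1, $\zeta_{\alpha^n}$ satisfies item 1. So it has an $\varepsilon$-fit $F_n$ with $\sigma^+(F_n)\le\eta_nN_n^{P-1}$. These fits satisfy the hypothesis of Proposition 1, whose conclusion contradicts (6). ∎

### 5.2 Using random sites

A random sample contains simplices much flatter than $1/N$. In the plane, its smallest triangle has area of order $N^{-3}$ ([JLV02, GJ03]). The second part of the next theorem places one such simplex at each wall.

**Theorem 2.** *Let $d\ge2$, $P\ge2$, $0\le\varepsilon<1/2$ and $\omega_N\to\infty$. The following hold w.h.p. for a random sample.*

1. *The fixed function $\zeta_{\alpha^0}$ has an exact fit of size $(P,P)$ with $\sigma\le\omega_NN^{P-1}$. Each of its $\varepsilon$-fits with $P^+=P$, and any $P^-$, has $\sigma^+\ge N^{P-1}/\omega_N$.*
2. *There is $\alpha\in\mathcal A$, depending on the sample, such that no site lies on a wall and every $\varepsilon$-fit of $\zeta_\alpha$ of size $(P,P)$ has $\sigma^+\ge N^{(d+1)(P-1)}/\omega_N$. An exact fit of this size exists.*

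*Proof of Theorem 2.* Choose $\omega'_N\to\infty$ with $(\omega'_N)^{P-1}=o(\omega_N)$ and $\omega'_N=o(N)$.

*Item 1.* W.h.p. all sites satisfy $1/(\omega'_NN)\le|\ell_m|\le1$ for all $m$. Lemma 1 then gives the upper bound.

Let $w=\omega'_N/N$. Every fixed nonempty open subset of $K$ contains a site w.h.p. The same holds for every fixed nonempty open subset of a stretched layer, because its preimage has volume proportional to $w$.

Suppose that the lower bound fails with probability bounded away from $0$ for infinitely many $N$. Along these $N$, select samples on which it fails and which meet more and more sets from a countable base of these open sets. Together with the offending fits, these samples form a sequence as in Proposition 1. But they satisfy $w^{P-1}\sigma^+\le(\omega'_N)^{P-1}/\omega_N\to0$, a contradiction.

*Item 2.* Let $w=\omega'_NN^{-(d+1)}$, and fix $m$. Choose affinely independent points $\bar y_1\in\operatorname{int}B_{m,m-1}$ and $\bar y_2,\dots,\bar y_d\in\operatorname{int}B_m$. Choose $\bar y_0\in\operatorname{int}B_m$ in the interior of their convex hull.

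For $i\ge1$, let $W_i$ be a small cube around $(\bar y_i,\alpha_m^0(\bar y_i))$. Let $W_0=V\times[0,1]$, where $V$ is a small ball around $\bar y_0$. Take these sets pairwise disjoint and over the respective balls. If they are small enough, then for all choices of $p_i\in W_i$:

- the barycentric coordinates $\beta_i$ of $y(p_0)$ are at least a constant $\beta>0$;
- the hyperplane through $p_1,\dots,p_d$ is the graph of an affine function $\tilde\alpha$ as close to $\alpha_m^0$ as we wish.

Let $Z$ count the tuples of sites $p_i\in W_i$ with
$$0<t(p_0)-\sum_{i\ge1}\beta_i\,t(p_i)\le w.\tag{7}$$
Then $\mathbb EZ=\Theta(N^{d+1}w)\to\infty$.

A site shared by two counted tuples has the same position in both. So each of two distinct tuples has a site outside the other. Condition on all sites except these two. Then (7) confines each of them to a set of volume $O(w)$, so both tuples are counted with probability $O(w^2)$. There are $O(N^{2d+1})$ overlapping pairs, and disjoint tuples are independent. Hence
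$$\operatorname{Var}Z\le\mathbb EZ+O(N^{2d+1}w^2)=o((\mathbb EZ)^2),$$
and $Z>0$ w.h.p.

Take one counted tuple, and let $\alpha_m$ be $\tilde\alpha$ plus half of the middle expression in (7). Doing this for each $m$ gives $\alpha\in\mathcal A$ with a $(\beta,w)$-flat simplex at every wall. Almost surely, no site lies on any of the finitely many walls that can arise in this way. Lemma 1 gives the exact fit. The lower bound follows by the selection argument of item 1, with Proposition 2 in place of Proposition 1. ∎

## 6 Bounding the big-M parameters from above

### 6.1 Moving the pieces in groups

Let $s\ge2$, let $\theta_1=0$, and let $\theta_2,\dots,\theta_s$ be unknown affine functions. They have $(d+1)(s-1)$ coefficients in total. Consider the square matrices whose rows are linear forms $\theta_a(x)-\theta_b(x)$ in these coefficients, with $x\in X$. Let $\Delta_s(X)$ be the smallest nonzero absolute value of their determinants. Put $\Delta_1(X)=1$.

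Given $F$ and $0<\kappa\le1$, join $f_j^+$ and $f_k^-$ by an edge if $D_j^+\cap D_k^-$ contains at least $\kappa N$ sites. Let $s_\kappa(F)$ be the number of components of this graph.

**Lemma 4.** *Let $X\subset K$. Assume that every affine function with absolute value at most $1$ at $\kappa N$ or more sites has norm at most $C_0$. Then every representation $F$ with $|f|\le1$ on $X$ is equivalent to one with $\sigma\le C/\Delta_s(X)$, where $s=s_\kappa(F)$ and $C$ depends only on $d,P^+,P^-,C_0$.*

*Proof of Lemma 4.* Let $z_i=f(x_i)$. Two pieces joined by an edge differ by a function of norm at most $C_0$. Choose one piece $\theta_a$ in each component, and subtract $\theta_1$ from all pieces. Each piece in component $a$ is then $\theta_a$ plus an offset of norm at most $(P^++P^-)C_0$.

Freeze the offsets and treat $\theta_2,\dots,\theta_s$ as unknowns. For each site, fix indices $j(i)$ and $k(i)$ that are active in $F$. Impose
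$$f_j^+(x_i)\le f_{j(i)}^+(x_i),\qquad f_k^-(x_i)\le f_{k(i)}^-(x_i),\qquad f_{j(i)}^+(x_i)-f_{k(i)}^-(x_i)=z_i$$
for all $i,j,k$. These constraints define a nonempty polyhedron of equivalent representations. Each constraint compares a form $\theta_a(x_i)-\theta_b(x_i)$ with a bounded number.

If all these forms vanish, then every $\theta_a$ equals $\theta_1=0$ on $X$. The assumption implies that $X$ spans $\mathbb R^d$ affinely, so every $\theta_a$ is zero. The polyhedron thus contains no line, and it has a vertex. By Cramer's rule, the coordinates of this vertex are $O(1/\Delta_s)$. Since $\Delta_s=O(1)$, the offsets are also $O(1/\Delta_s)$. ∎

For random sites, one site may appear in several rows of a determinant. A direct union bound then gives too large an exponent. The next lemma avoids this loss by bounding every initial segment of a tuple separately.

**Lemma 5.** *Let $q\ne0$ be a fixed polynomial in $p_1,\dots,p_k\in\mathbb R^d$, of degree at most $m_i$ in $p_i$, where $m_i\ge1$. Let $\xi>0$. W.h.p., all tuples of distinct sites of a random sample satisfy*
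$$|q(p_1,\dots,p_k)|\ge N^{-(m_1+\dots+m_k)-\xi}.$$

*Proof of Lemma 5.* Order the variables so that $m_1\ge\dots\ge m_k$, and put $m_{k+1}=0$. Let $q_i(p_1,\dots,p_i)$ be the maximum of $|q|$ over $p_{i+1},\dots,p_k\in K$. Thus $q_0$ is a positive constant and $q_k=|q|$. For independent uniform points, all $q_i$ are positive almost surely. Put $V_i=(q_i/q_{i-1})^{1/m_i}$.

Condition on $p_1,\dots,p_{i-1}$, and fix the last $k-i$ arguments of $q$ at a maximizer defining $q_{i-1}$. The resulting polynomial in $p_i$ has maximum absolute value $q_{i-1}$ on $K$. Its absolute value at $p_i$ is at most $q_i$. By Fact 2,
$$\Pr(V_i\le v\mid p_1,\dots,p_{i-1})\le4dv.$$
So for each $0<b<1$, the conditional expectation of $V_i^{-b}$ is bounded by a constant. It follows that $\mathbb E(V_1\cdots V_i)^{-b}\le C$.

There are at most $N^i$ tuples of length $i$. By Markov's inequality, the probability that one of them has $V_1\cdots V_i<N^{-i/b^2}$ is at most $CN^{i-i/b}$, which tends to $0$. Hence, w.h.p., every tuple of length $k$ satisfies
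$$\frac{|q|}{q_0}=\prod_{i=1}^kV_i^{m_i}=\prod_{i=1}^k(V_1\cdots V_i)^{m_i-m_{i+1}}\ge N^{-\sum_ii(m_i-m_{i+1})/b^2}=N^{-\sum_im_i/b^2}.$$
Taking $b$ close to $1$ completes the proof. ∎

**Theorem 3.** *Fix $d$, $P^+$, $P^-$, $0<\kappa\le1$ and $\xi>0$, and let $P=\min(P^+,P^-)$. On large grids,*
$$M_\kappa^*\le CN^{P-1},\qquad M^*\le CN^{P^++P^--2}.$$
*On a random sample, w.h.p.,*
$$M_\kappa^*\le N^{(d+1)(P-1)+\xi},\qquad M^*\le N^{(d+1)(P^++P^--2)+\xi}.$$

*Proof of Theorem 3.* We first check the assumption of Lemma 4 for any fixed fraction $\kappa'>0$. Divide $K$ into $r^d$ equal cubes, with $r$ fixed. On large grids, and w.h.p. on random samples, each cube contains at most $2N/r^d$ sites. If $\|g\|$ exceeds a constant depending on $r$ and $d$, then $\{|g|\le1\}\cap K$ lies in a slab of width $1/r$. Such a slab meets $O(r^{d-1})$ cubes. So it contains fewer than $\kappa'N$ sites if $r$ is large enough.

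If $F$ is $\kappa$-balanced, take $\kappa'=\kappa/\max(P^+,P^-)$. Then the graph has no isolated vertex. Every component contains pieces of both signs, so $s_{\kappa'}(F)\le P$. For an arbitrary $F$, take $\kappa'=1/(P^+P^-)$. Then the graph has an edge, so $s_{\kappa'}(F)\le P^++P^--1$.

On $G_L$, multiplying the $d(s-1)$ slope columns by $L$ makes each matrix integral. Hence $\Delta_s\ge L^{-d(s-1)}\ge N^{-(s-1)}$.

On a random sample, each determinant is the value, at distinct sites, of one of finitely many fixed polynomials. Its degree in a site is at most the number of rows that use this site. Applying Lemma 5 to the nonzero polynomials gives, w.h.p.,
$$\Delta_s\ge N^{-(d+1)(s-1)-\xi/2}.\tag{8}$$
Lemma 4 now gives all four bounds. ∎

### 6.2 Removing the balance condition on planar grids

Let $d=2$. A *short form* is one of the two kinds of linear forms in Fact 3, or a form $v(a)+v(b)-v(c)-v(e)$ with $a+b=c+e$. Such parallelogram forms are also used in [Mir16]. A short form has integer coefficients whose absolute values sum to at most $6$.

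**Lemma 6.** *Let $v^0$ be the restriction to $G_L$ of a maximum of $Q$ affine functions. Let $\mathcal C$ be the cone of functions $v$ on $G_L$ such that every short form that is nonnegative at $v^0$ is nonnegative at $v$, and every short form that vanishes at $v^0$ vanishes at $v$. Then each $v\in\mathcal C$ is the restriction of a maximum of $Q$ affine functions, each of which is active at three affinely independent sites.*

*Proof of Lemma 6.* The lower convex envelope of $v^0$ agrees with $v^0$ on $G_L$. Its maximal affine domains, which we call cells, are lattice polygons. Refine them to a triangulation whose vertex set is all of $G_L$. Each triangle has area $1/(2L^2)$, by Pick's formula.

Consider an interior edge $ab$ with opposite vertices $c$ and $e$. The two triangles have equal areas and the edge is primitive, so $c+e=ka+(2-k)b$ for an integer $k$. By exchanging $a$ and $b$, we may assume $k\ge1$. The piecewise linear interpolant of $v$ is convex across this edge exactly when
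$$J(v)=v(c)+v(e)+(k-2)v(b)-kv(a)\ge0.$$
If $k=1$, then $J$ is a short form that is nonnegative at $v^0$. If $k\ge2$, then $J(v)\ge0$ is an instance of Jensen's inequality, and it holds on $\mathcal C$ by Fact 3. So $J\ge0$ on $\mathcal C$ in both cases.

Let $v\in\mathcal C$. For small $\eta>0$, we have $v^0-\eta v\in\mathcal C$. Hence $J(v^0)=0$ implies $J(v)=0$. The interpolant of $v$ is therefore convex, and it is affine on each cell.

Each of the $Q$ original functions lies below the envelope. It touches the envelope, if at all, within a single cell. So $Q$ cells, with repetitions allowed, cover $G_L$. The affine pieces of the interpolant on these cells have the required properties. ∎

**Theorem 4.** *Let $d=2$, $L\ge1$ and $P=\min(P^+,P^-)\ge2$. Then*
$$M^*(G_L,P^+,P^-)\le8\,(1728L^2)^{P-1}.$$

*Proof of Theorem 4.* Replacing $f$ by $-f$ if necessary, assume $P^+=P$. Let $F$ have values $z=f|_{G_L}$ with $|z|\le1$. Normalize $f_1^+=0$, and fix an active index $j(x)$ of $f^+$ at each site. Let $\mathcal C$ be the cone of Lemma 6 for $v^0=f^-|_{G_L}$.

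For affine unknowns $\theta_2,\dots,\theta_P$ and $\theta_1=0$, put $v_\theta(x)=\theta_{j(x)}(x)-z(x)$. Impose
$$v_\theta\in\mathcal C,\qquad\theta_j(x)\le\theta_{j(x)}(x)\quad\text{for all }j\text{ and all }x\in G_L.$$
This polyhedron contains the original pieces. It contains no line, by the second group of constraints. So it has a vertex.

The linear part of each constraint is an integer combination of evaluations $\theta_j(x)$, with total absolute weight at most $6$. Its right-hand side is at most $6$ in absolute value. Each row, including its right-hand side, thus has Euclidean norm at most $\sqrt{3\cdot36+36}=12$. As in Theorem 3, a nonzero determinant of order $3(P-1)$ is at least $L^{-2(P-1)}$ in absolute value. By Cramer's rule and Hadamard's inequality, all coefficients at the vertex are at most
$$T=12^{3(P-1)}L^{2(P-1)}$$
in absolute value.

Take $\max_j\theta_j$ as the new $f^+$, so that $\sigma^+\le6T$. Lemma 6 gives a new $f^-$ with $P^-$ pieces that equals $v_\theta$ on $G_L$. The new representation is equivalent to $F$.

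Between neighboring sites, $v_\theta$ changes by at most $T/L+2$. Each piece of $f^-$ is active at three affinely independent sites. So, in each of the four axis directions, it is active at a site that has a neighbor in that direction. Since the piece lies below $v_\theta$ at this neighbor, its partial derivatives are at most $T+2L\le2T$ in absolute value.

The function $f^--f_k^-$ therefore vanishes at some site and is $4T$-Lipschitz in each of the two coordinates. Hence $\sigma^-\le8T$. ∎

### 6.3 Comparing the bounds

**Corollary 1.** *Fix $d\ge2$ and $P^+,P^-$ with $P=\min(P^+,P^-)\ge2$. Fix $0<\kappa\le\kappa_0(d,P)$.*

1. *On planar grids, $M^*=\Theta(N^{P-1})$, with constants depending only on $P$.*
2. *On grids in dimension $d$, $M_\kappa^*=\Theta(N^{P-1})$.*
3. *On random samples with $P^+=P^-$, the ratio $\log M_\kappa^*/\log N$ converges in probability to $(d+1)(P-1)$.*

*Proof of Corollary 1.* By symmetry, assume $P^+=P$. The lower bounds follow from Theorems 1 and 2 and Remark 1. The upper bounds are Theorems 3 and 4. ∎

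**Table 1.** Bounds on the smallest valid big-M value, for fixed $d\ge2$ and $P=\min(P^+,P^-)\ge2$. The last two rows hold w.h.p.

| Sites | Fits retained | Lower bound | Upper bound |
|---|---|---|---|
| $\rho$-separated | all | $\Omega(N^{P-1})$ | none claimed |
| grid, $d=2$ | all | $\Omega(N^{P-1})$ | $8(1728N)^{P-1}$ |
| grid | balanced | $\Omega(N^{P-1})$ | $O(N^{P-1})$ |
| grid | all | $\Omega(N^{P-1})$ | $O(N^{P^++P^--2})$ |
| random, $P^+=P^-$ | balanced | $N^{(d+1)(P-1)-o(1)}$ | $N^{(d+1)(P-1)+o(1)}$ |
| random, $P^+=P^-$ | all | $N^{(d+1)(P-1)-o(1)}$ | $N^{2(d+1)(P-1)+o(1)}$ |

A random sample is almost surely in general position, as assumed in [PLP25]. We can therefore compare these bounds with (3).

**Corollary 2.** *Fix $d\ge2$, $0\le\varepsilon<1/2$ and $P^+,P^-$. In each of the following cases, w.h.p. on a random sample, the data have an exact fit of size $(P^+,P^-)$, but the MILP (1)–(2) with the values (3) is infeasible:*

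1. *$P^-\ge P^+=P\ge d+3$, and the data are the values of the fixed function $\zeta_{\alpha^0}$;*
2. *$P^+=P^-=P\ge3$, and the data are those of item 2 of Theorem 2.*

*Proof of Corollary 2.* By Cramer's rule, every $g\in A_\varepsilon^*$ has coefficients of size $O(1/\Delta_2)$. By (8), the values (3) are w.h.p. at most $N^{d+3/2}$. In both cases, Theorem 2 with $\omega_N=\log N$ shows that every $\varepsilon$-fit has $\sigma^+\ge N^{d+2}/\log N$. ∎

**Remark 2.** Theorem 6 of [PLP25] is stated for well-behaved solutions, and Corollary 2 does not contradict that conditional statement. It refutes the inference that the resulting values can be imposed without affecting feasibility when $(P^+,P^-)$ is fixed.

**Remark 3.** The lower bounds concern the coefficients of the fit itself, so they also apply to variable bounds. On the instances of Corollary 2, the coefficient bounds of [PLP25, Theorem 7] are w.h.p. at most $N^{d+3/2}$. They therefore cause the same infeasibility even if (1) is replaced by indicator constraints.

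## 7 Conclusions

In two or more dimensions, a big-M value that is valid for all bounded data on separated or random sites must grow like a power of $N$ whose exponent is at least linear in $\min(P^+,P^-)$. No preprocessing of the data can avoid this, because on the instances above every acceptable fit has a large slack. We determined the exact order on planar grids. For balanced fits, we determined the exact exponent on grids in every dimension $d\ge2$, and on random samples with $P^+=P^-$.

Two limitations remain. First, for fits that are not balanced, there is a gap on random samples and on grids with $d\ge3$. When $P^+=P^-$, this gap is a factor of two in the exponent. Second, the lower bounds are asymptotic, their constants come from compactness arguments, and their data have jumps. They make no claim about the six data sets tested in [PLP25]. It would be useful to know which regularity assumptions on the data make the values (3) valid.
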